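# Trading Samples for Conservatism in Chance Constrained Problems With Affine or Concave Dependence on the Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many samples can be saved in chance constrained optimization by accepting a prescribed amount of conservatism. The distribution is arbitrary, and there are $m$ constraints, each affine or concave in a $d$-dimensional uncertainty. We inflate the convex hull of the samples by a factor $\rho$ and solve the robust problem over this set. For $\rho\ge2$, we prove that $O\big((d+md\rho^{-2}\ln\rho+\ln(1/\beta))/\epsilon\big)$ samples give every feasible solution a violation probability of at most $\epsilon$, with confidence $1-\beta$. The number of decision variables plays no role, and convexity in them is not needed. For convex programs affine in the uncertainty, a second method removes the factor $\ln\rho$. With sufficiently many decision variables, both bounds are optimal up to constants among all methods that match the cost of the $\rho$-inflated robust design. This optimality is proved when $m$ is polynomially bounded in $\rho$, $\rho$ is at most a small multiple of $\sqrt d$ and, in the non-convex case, $\epsilon$ is polynomially small in $\rho$.**

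***Index Terms*—Chance constrained optimization, conservatism, robust optimization, sample complexity, scenario approach.**

## I. Introduction

The scenario approach [2], [3] replaces a chance constraint by the constraints generated by finitely many samples. It needs no knowledge of the distribution, and its cost never exceeds that of the worst-case design. For a convex program with $n_x$ variables, it reaches the violation level $\epsilon$ with about $n_x/\epsilon$ samples. If there are $m$ constraints, each affine in a $d$-dimensional uncertainty, then $n_x$ can be replaced by $m(d+1)$ [4]. Statistical learning theory extends the latter bound to non-convex programs, with additional logarithmic factors in $m$ and $1/\epsilon$ [4], [5].

Margellos, Goulart and Lygeros [1] showed that about $d/\epsilon$ samples suffice if one encloses them in a box and solves a robust problem over that box. Calibrating a learned set reduces the sample requirement further [6]. For general affine constraints, neither method has a distribution-free bound on the cost, and the simulations in [1] show that the loss can be large. This leaves a basic question open: how much conservatism is unavoidable when fewer than $md/\epsilon$ samples are available, and which method incurs no more than that?

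We measure conservatism by the factor $\rho$ by which the uncertainty is inflated. For constraints affine or concave in the uncertainty, and fixed confidence, we obtain the following.

1. Any fixed inflation $\rho>1$ certifies all feasible solutions with $O(md/\epsilon)$ samples, whether or not the program is convex. Both logarithmic factors of learning theory disappear.
2. For $\rho\ge2$, the sample size falls to $O((d+md\rho^{-2}\ln\rho)/\epsilon)$. For convex programs affine in the uncertainty, $O((d+md\rho^{-2})/\epsilon)$ is attainable.
3. In the parameter ranges of Theorem 3, these bounds are optimal up to constants among all methods. In particular, for small $\epsilon$ and unrestricted $n_x$, the least inflation compatible with the order $d/\epsilon$ of [1] is of order $\sqrt{\min\{m\ln(em),d\}}$. For convex programs it is of order $\sqrt{\min\{m,d\}}$.

Amplified scenarios appear in [7] and scaled constraints in [8], both under assumptions on the distribution. The margin theory of [9] gives dimension-free scenario bounds that depend on a priori norm bounds. Our bounds need neither kind of information and are invariant under affine changes of the uncertainty. In [10], a small dilation removes a logarithm from the number of samples whose hull contains a depth region. That inclusion does not bound the violation probability of every feasible constraint.

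The main new tool is a bound, independent of the number of points, on how many subsets of a given size can be separated with a multiplicative gap. It extends the rank argument of Alon [11] from single points to subsets. A related use of tensor powers appears in [12].

Section II states the problem, and Sections III and IV present the two methods. Section V contains the lower bounds and an extension to discarded samples. Section VI concludes.

## II. Problem Description

Consider

$$\min_{x\in\mathcal X}\ J(x)\quad\text{subject to:}\quad V(x):=\mathbb P\Big(\max_{j=1,\dots,m}g_j(x,\delta)>0\Big)\le\epsilon,\tag{$\mathcal P_1$}$$

where $\mathcal X\subseteq\mathbb R^{n_x}$, the functions $g_j(x,\cdot)$ are measurable, and $\mathbb P$ is an unknown Borel probability measure on $\mathbb R^d$. We observe independent samples $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ from $\mathbb P$. Throughout, $\epsilon,\beta\in(0,1)$ and $D=d+1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

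*Assumption 1:* For all $x$ and $j$, the function $g_j(x,\cdot):\mathbb R^d\to\mathbb R$ is concave, for example affine.

Since $\mathbb P$ is arbitrary, $\delta$ may be a vector of nonlinear features of the physical uncertainty. The separable constraints of [1] and [4] are therefore covered.

For $S\subseteq\mathbb R^d$ and $\rho\ge1$, define the *inflated hull*

$$U_\rho(S)=\Big\{\sum_k\lambda_k y_k:\ y_k\in S,\ \sum_k\lambda_k=1,\ \sum_k|\lambda_k|\le\rho\Big\},$$

where the sums are finite. Thus $U_1(S)$ is the convex hull. If $S$ is convex and centrally symmetric, $U_\rho(S)$ is its dilation by $\rho$ about its center.

Given a set $\Delta$ with $\mathbb P(\Delta)=1$, let $J_\rho$ be the optimal cost when the constraints are imposed on all of $U_\rho(\Delta)$. Measuring conservatism by such an enlargement is customary in robust optimization [13].

A *method* maps $(\mathcal X,J,g)$ and the samples to a decision $\hat x$, possibly at random. It knows neither $\mathbb P$ nor $\Delta$. We require

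$$\Pr\big(V(\hat x)\le\epsilon\ \text{ and }\ J(\hat x)\le J_\rho\big)\ge1-\beta\tag{1}$$

for every $\mathbb P$ and $\Delta$ for which the robust problem defining $J_\rho$ is feasible. Let $N^*(\rho)$ be the least $N$ for which some method achieves (1) on all problems satisfying Assumption 1 with the given $m,d$ and any $n_x$. In this definition we take $\mathcal X$ compact and $J,g_j$ continuous, so that minimizers exist.

We will use the following form of the stable compression bound of [14]. Suppose that the $s$-tuples of points of $\mathbb R^d$ are totally ordered, and that each tuple $T$ determines a set $A(T)\subseteq\mathbb R^d$, both in a measurable way. Let $T^*$ be the highest tuple whose entries are samples, with repetitions allowed.

*Lemma 1 ([14]):* Suppose that $A(T^*)$ always contains all samples. If $N\ge(5s+2\ln(1/\beta))/\epsilon$, then $\mathbb P(A(T^*))\ge1-\epsilon$ with probability at least $1-\beta$.

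*Proof:* Form $2s$ disjoint blocks of $\lfloor N/(2s)\rfloor$ samples. Some $s$ blocks can be deleted without changing $T^*$. For each fixed choice of $s$ blocks, the set computed without them is independent of them. The failure probability is therefore at most $\binom{2s}{s}(1-\epsilon)^{N/2-s}\le\beta$. □

## III. Method 1: Arbitrary Dependence on the Decision

### A. Formulation

We solve

$$\min_{x\in\mathcal X}\ J(x)\quad\text{subject to:}\quad\max_{j=1,\dots,m}\ \max_{\delta\in U_\rho(\omega)}g_j(x,\delta)\le0.\tag{$\mathcal P_2$}$$

Almost surely $U_\rho(\omega)\subseteq U_\rho(\Delta)$, so the optimal cost is at most $J_\rho$. Put

$$\kappa(\rho)=\ln\frac{\rho^2}{\rho^2-1}.$$

This is of order $\ln(2/(\rho-1))$ for $1<\rho\le2$, and of order $\rho^{-2}$ for $\rho\ge2$.

*Theorem 1:* There is an absolute constant $C_0\ge1$ with the following property. Under Assumption 1, let $\rho>1$ and

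$$N\ge\frac{C_0}{\epsilon}\Big(d+md\,\kappa(\rho)\ln(e\rho)+\ln\frac1\beta\Big).\tag{2}$$

Then, with probability at least $1-\beta$, every feasible solution $x$ of $\mathcal P_2$ satisfies $V(x)\le\epsilon$. This holds simultaneously for all such problems with $m$ constraints.

If $\rho\ge\sqrt{2D}$, then $N\ge(10D+2\ln(1/\beta))/\epsilon$ suffices, for every $m$ and without Assumption 1.

We first eliminate the decision. Let $\mathcal A$ be the $D$-dimensional space of affine functions on $\mathbb R^d$, and set

$$\mathcal F(\omega)=\{f\in\mathcal A:\ |f(\delta^{(k)})|\le1\text{ for all }k\},$$

$$W_{m,\rho}(\omega)=\sup_{f_1,\dots,f_m\in\mathcal F(\omega)}\mathbb P\big(\max_j|f_j|>\rho\big).$$

Every feasible solution $x$ of $\mathcal P_2$ satisfies $V(x)\le W_{m,\rho}(\omega)$. Indeed, $\{g_j(x,\cdot)>0\}$ is open, convex and disjoint from $U_\rho(\omega)$. By separation, some $a_j\in\mathcal A$ is positive on this set and nonpositive on $U_\rho(\omega)$. Let $[c_j-w_j,c_j+w_j]$ be the smallest interval containing the sampled values of $a_j$. The maximum of $a_j$ on $U_\rho(\omega)$ is then $c_j+\rho w_j\le0$.

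If $w_j>0$, the function $f_j=(a_j-c_j)/w_j$ belongs to $\mathcal F(\omega)$ and exceeds $\rho$ wherever constraint $j$ is violated. If $w_j=0$, take $f_j=l(a_j-c_j)$ and let $l\to\infty$. This proves the inequality.

It therefore suffices to show that (2) implies

$$\mathbb P^N(W_{m,\rho}>\epsilon)\le\beta.\tag{3}$$

The event in (3) is Borel, being the projection of a $\sigma$-compact set.

### B. Counting Separated Sets

Let $p_1,\dots,p_n$ be seminorms on a real vector space $X$ of dimension $\nu\ge1$. Call $S\subseteq\{1,\dots,n\}$ *$\rho$-separated* if some $f\in X$ satisfies $p_i(f)>\rho$ for $i\in S$ and $p_i(f)\le1$ for $i\notin S$.

*Lemma 2:* Let $\rho>1$, let $a,q\ge1$ be integers, and put $R=\rho^{2a}$. If

$$\binom{\nu+aq}{\nu}\le(R/16)^q,\tag{4}$$

then there are at most $(eR)^{2q}$ $\rho$-separated sets of size $q$.

*Proof:* Suppose that the family $\mathcal S$ of these sets is larger. We assign degrees to the indices according to their information content, and then build a matrix whose rank is too large.

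Let $S$ be uniform on $\mathcal S$. Let $\pi_i(S)$ be the conditional probability that $i\in S$, given $S\cap\{1,\dots,i-1\}$. By the chain rule,

$$\ln|\mathcal S|=\sum_{i\in S}\ln\frac1{\pi_i(S)}+\sum_{i\notin S}\ln\frac1{1-\pi_i(S)}.$$

Since $(1-u)\ln(1/(1-u))\le u$, the second sum has mean at most $\sum_i\mathbb E\pi_i=q$. Hence the first sum is at least $2q\ln R$ for at least half of the sets. For each of those, rounding down gives integers $k_i\ge0$, $i\in S$, with

$$\sum_{i\in S}k_i=q,\qquad\pi_i(S)\le R^{-k_i}\quad(i\in S).\tag{5}$$

Draw $k_1,\dots,k_n$ independently with $\Pr(k_i=l)=2^{-l-1}$ for $l\ge0$. They agree with a given assignment in (5) with probability $4^{-q}$. Consequently, one fixed vector $(k_i)$ satisfies (5) on a subfamily $\mathcal S_0$ with $|\mathcal S_0|\ge4^{-q}|\mathcal S|/2$.

For $S\in\mathcal S_0$, choose a separating vector $f_S$. For $i\in S$, choose by the Hahn–Banach theorem a linear form $\ell_{S,i}$ with $|\ell_{S,i}|\le p_i$ and $\ell_{S,i}(f_S)=p_i(f_S)$. Define

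$$H_{S,S'}=\frac{\prod_{i\in S}\ell_{S,i}(f_{S'})^{ak_i}}{\prod_{i\in S'}p_i(f_{S'})^{ak_i}},\qquad S,S'\in\mathcal S_0.$$

The diagonal entries equal one. Up to column scaling, each row lists values of a homogeneous polynomial of degree $aq$ on $X$. Thus $\operatorname{rank}H<\binom{\nu+aq}{\nu}$.

By separation and (5),

$$H_{S,S'}^2\le\prod_{i\in S'\setminus S}R^{-k_i}\le R^{-q}\prod_{i\in S\cap S'}\frac1{\pi_i(S)}.$$

Fix $S'$ and average the last product over all $S\in\mathcal S$, revealing the indices in order. Each $i\in S'$ contributes a factor with conditional mean at most $2$. Hence $\|H\|_F^2\le|\mathcal S_0||\mathcal S|(2/R)^q$, and

$$\operatorname{rank}H\ge\frac{(\operatorname{tr}H)^2}{\|H\|_F^2}\ge\frac12(R/8)^q\ge(R/16)^q.$$

This contradicts (4). □

Now associate a seminorm $p_\delta$ with each $\delta$, and draw $\delta^{(1)},\dots,\delta^{(n)},y_1,\dots,y_q$ independently from $\mathbb P$. All $q$-subsets of these $n+q$ draws are equally likely to be separated. Under (4), therefore,

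$$\Pr\Big(\exists f:\ \max_kp_{\delta^{(k)}}(f)\le1,\ \min_ip_{y_i}(f)>\rho\Big)\le\frac{(eR)^{2q}}{\binom{n+q}{q}}\le\Big(\frac{e^2R^2q}{n}\Big)^q.\tag{6}$$

*Proof of (3) for $1<\rho\le20$:* First let $\rho\le2$. Take $X=\mathcal A^m$, $\nu=mD$ and $p_\delta(f)=\max_j|f_j(\delta)|$. Let $a$ be the least integer with $\rho^{2a}\ge64$. Then $R\le256$ and $a\le4/(\rho-1)$, so $\ln(1+a)\le C\kappa(\rho)$.

Put $q=\lceil3\nu\ln(1+a)+\ln(1/\beta)\rceil$. The binomial theorem gives

$$\binom{\nu+aq}{\nu}\le(1+a)^\nu(1+1/a)^{aq}\le4^q,$$

so (4) holds. Given $\omega$, the event in (6), with $n=N$, has probability at least $W_{m,\rho}(\omega)^q$. By Markov's inequality, $W_{m,\rho}\le e^3R^2q/N$ with probability at least $1-e^{-q}\ge1-\beta$. This proves (3).

For $2\le\rho\le20$, use $W_{m,\rho}\le W_{m,2}$ and $\kappa(\rho)\ge\kappa(20)$. □

### C. Large Inflation Factors

The reason for the form of (2) is that one exceptional set can be shared by all constraints. Outside it, each constraint contributes only about $d\rho^{-2}\ln\rho/N$ to the violation probability. Part of this set is the complement of an ellipsoid, obtained by the determinant exchange used for volumetric spanners [15].

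*Lemma 3:* Let $N\ge(10D+2\ln(1/\beta))/\epsilon$. One can select samples $v_1,\dots,v_{2D}$ such that

$$E=\Big\{\sum_i\lambda_iv_i:\ \sum_i\lambda_i=1,\ \|\lambda\|_2\le1\Big\}$$

satisfies $\mathbb P(E)\ge1-\epsilon$ with probability at least $1-\beta$.

*Proof:* Write $z_i=(v_i,1)\in\mathbb R^D$. Order the $2D$-tuples by the values of the polynomial $\det(\tau I+\sum_iz_iz_i^T)$ for all sufficiently small $\tau>0$, breaking ties lexicographically. Select the highest tuple of samples.

Let $z_0=(\delta^{(k)},1)$ for any sample, and put $\Sigma=\tau I+\sum_{i=0}^{2D}z_iz_i^T$. The numbers $z_i^T\Sigma^{-1}z_i$ sum to at most $D$. Removing $z_i$ multiplies the determinant by $1-z_i^T\Sigma^{-1}z_i$. By maximality, the smallest of these numbers occurs at $i=0$ for small $\tau$, and is at most $1/2$.

Thus $z_0z_0^T\preceq\Sigma/2$. Letting $\tau\to0$ gives $z_0z_0^T\preceq\sum_{i\ge1}z_iz_i^T$, which means that $\delta^{(k)}\in E$. Apply Lemma 1. □

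For $\delta\in E$, let $\lambda(\delta)$ be its coefficient vector of least norm. It is affine in $\delta$. For $f\in\mathcal A$, write $\mathbf f=(f(v_i))_{i\le2D}$. Then

$$f(\delta)=\langle\mathbf f,\lambda(\delta)\rangle,\qquad\|\lambda(\delta)\|_2\le1,\qquad\|\mathbf f\|_2^2\le2D\ \text{ for }f\in\mathcal F(\omega).\tag{7}$$

This proves (3) for $\rho\ge\sqrt{2D}$. Since $E\subseteq U_{\sqrt{2D}}(\omega)$, the last assertion of Theorem 1 also follows.

*Proof of (3) for $20<\rho<\sqrt{2D}$:* Take two disjoint parts of the sample, each of size $n=\lfloor N/2\rfloor$. Let $\mathcal F$ and $E$ be constructed from the first part.

*Step 1: A common exceptional set.* By the case $\rho=2$, there is an absolute $C_1\ge1$ such that the first part satisfies $W_{m',2}\le\epsilon/4$ with probability at least $1-\beta/3$, whenever $n\epsilon\ge C_1(m'D+\ln(3/\beta))$. Set

$$m'=\Big\lfloor\frac{n\epsilon}{2C_1D}\Big\rfloor,\qquad\eta=\frac{\epsilon}{4m'}.$$

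For $C_0$ large enough, this requirement holds, $m'\ge1$, and $\eta\le\min\{1/4,C_1D/n\}$. Together with Lemma 3, we obtain $W_{m',2}\le\epsilon/4$ and $\mathbb P(E^c)\le\epsilon/4$ with probability at least $1-2\beta/3$. Fix such a first part.

Starting from $Z=\emptyset$, add to $Z$ a set $\{|f|>2\}$, $f\in\mathcal F$, whenever this increases its mass by more than $\eta$. The process stops after fewer than $m'$ steps, with $\mathbb P(Z)\le\epsilon/4$. Thus $Y=E\setminus Z$ satisfies

$$\mathbb P(Y^c)\le\epsilon/2,\qquad\mathbb P(Y\cap\{|f|>2\})\le\eta\quad\text{for all }f\in\mathcal F.\tag{8}$$

*Step 2: Few tuples can violate one constraint together.* Let $t=\lceil400D/\rho^2\rceil\le402D/\rho^2$, and define the Borel set

$$G=\{y\in Y^t:\ \text{some }f\in\mathcal F\text{ has }|f(y_i)|>\rho\text{ for all }i\}.$$

Apply (6) to $X=\mathcal A$ and $p_\delta(f)=1_Y(\delta)|f(\delta)|/2$, with $\rho/2$ in place of $\rho$, $a=1$, $q=t$, and $\lceil t/\eta\rceil$ auxiliary samples. Condition (4) holds because

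$$\binom{D+t}{t}\le\big(e(1+\rho^2/400)\big)^t\le(\rho^2/64)^t.$$

For $y\in G$, fix a corresponding $f$. By (8), all auxiliary samples satisfy $p_\delta(f)\le1$ with probability at least $(1-\eta)^{\lceil t/\eta\rceil}\ge e^{-4t}$. Consequently,

$$\mathbb P^t(G)\le(e^6\rho^4\eta)^t\le(Mt/n)^t,\qquad M=e^6C_1\rho^6.\tag{9}$$

If $\mathbb P^t(G)=0$, every set $Y\cap\{|f|>\rho\}$ with $f\in\mathcal F$ is null, and we are done. Assume otherwise.

*Step 3: Random approximations of the violation sets.* We use the Gaussian perturbation of PAC-Bayesian margin bounds [16], but only inside small sets derived from $G$. This restriction avoids a factor logarithmic in $N$. Put

$$\zeta=e^{-2}M^{-3},\qquad\sigma^2=\frac{\rho^2}{32\ln(2/\zeta)}.$$

Let $G_i(y_1,\dots,y_i)$ be the probability that $t-i$ further samples complete $(y_1,\dots,y_i)$ to an element of $G$. For $\theta=(i,y,w)$, with $0\le i<t$, $y\in Y^t$ and $w\in\mathbb R^{2D}$, define

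$$\Gamma_\theta=\Big\{\delta\in Y:\ G_{i+1}(y_1,\dots,y_i,\delta)>\frac{\zeta n}{t}G_i(y_1,\dots,y_i)\Big\},$$

$$A_\theta=\{\delta\in\Gamma_\theta:\ |\langle w,\lambda(\delta)\rangle|>\rho/2\}.$$

Add a symbol $*$ with $\Gamma_*=A_*=\emptyset$. Markov's inequality gives $\zeta\,\mathbb P(\Gamma_\theta)\le t/n$ for all $\theta$.

Let $\Pi$ choose $*$ with probability $1/2$. Otherwise, it chooses independently a uniform $i$, $y\sim\mathbb P^t(\cdot\mid G)$, and $w\sim\mathcal N(0,\sigma^2I)$.

Consider $f\in\mathcal F$ and a Borel set $B\subseteq Y\cap\{|f|>\rho\}$ of mass $\alpha\ge t/n$. Since $B^t\subseteq G$, (9) gives $\alpha\le Mt/n$. Let $Q_{f,B}$ choose independently a uniform $i$, $y\sim\mathbb P(\cdot\mid B)^t$, and $w\sim\mathcal N(\mathbf f,\sigma^2I)$. By (7) and (9), its Kullback–Leibler divergence from $\Pi$ satisfies

$$\mathrm{KL}(Q_{f,B}\|\Pi)\le\ln2+t\ln M+D/\sigma^2\le Ct\ln\rho.\tag{10}$$

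At any point with $|f(\delta)|\le1$, the Gaussian tail bound gives

$$Q_{f,B}(\delta\in A_\theta\mid i,y)\le\zeta\,1_{\Gamma_\theta}(\delta).\tag{11}$$

We also claim that

$$\mathbb E_{Q_{f,B}}\,\mathbb P(A_\theta\cap B)\ge\alpha/4.\tag{12}$$

To see this, evaluate $u_l=\alpha G_{l+1}/G_l$ along $y\sim\mathbb P(\cdot\mid B)^t$. These ratios are positive, because $G_l\ge\alpha^{t-l}$. Integrating $G_{l+1}$ over its last argument gives $G_l$, so $\mathbb Eu_l\le1$. Hence the positive part of $\ln u_l$ has mean at most one. Moreover,

$$\sum_{l=0}^{t-1}\ln u_l=\ln\frac{\alpha^t}{\mathbb P^t(G)}\ge-t\ln M.$$

For uniform $i$, the negative part of $\ln u_i$ therefore has mean at most $1+\ln M$. With probability at least $1/2$ we have $u_i>(eM)^{-2}$, and then $G_{i+1}/G_i>\zeta n/t$.

An independent point $\delta\sim\mathbb P(\cdot\mid B)$ can take the place of $y_{i+1}$. It thus lies in $\Gamma_\theta$ with probability at least $1/2$. Given this, it lies in $A_\theta$ with probability at least $1/2$, by symmetry of $w-\mathbf f$. This proves (12).

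*Step 4: The second part of the sample.* For $(\theta_1,\dots,\theta_m)$, put $A=\bigcup_jA_{\theta_j}$ and

$$\phi=1_A-\min\Big\{1,\ \zeta\sum_j1_{\Gamma_{\theta_j}}\Big\},\qquad\Psi=n\int(1-e^{-\phi})\,d\mathbb P-\sum_k\phi(\delta^{(k)}),$$

where $k$ runs over the second part. For fixed parameters, $\mathbb Ee^\Psi=(ue^{1-u})^n\le1$, where $u=\int e^{-\phi}d\mathbb P$. Hence $\int e^\Psi d\Pi^m\le3/\beta$ with probability at least $1-\beta/3$. On this event, Jensen's inequality gives, simultaneously for all probability measures $Q$,

$$\mathbb E_Q\Psi\le\mathrm{KL}(Q\|\Pi^m)+\ln(3/\beta).\tag{13}$$

Take any $f_1,\dots,f_m\in\mathcal F(\omega)\subseteq\mathcal F$. Partition $Y\cap\{\max_j|f_j|>\rho\}$ into Borel sets $B_j\subseteq\{|f_j|>\rho\}$, with masses $\alpha_j$. Let $Q$ be the product measure whose $j$th factor is $Q_{f_j,B_j}$ if $\alpha_j\ge t/n$, and the point mass at $*$ otherwise.

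By (11), $\mathbb E_Q\phi(\delta^{(k)})\le0$ for every sample. Checking the cases $\delta\in A$ and $\delta\notin A$ also gives

$$1-e^{-\phi}\ge\tfrac12\,1_A-2\zeta\sum_j1_{\Gamma_{\theta_j}}.$$

Since the $B_j$ are disjoint, (12) implies

$$\mathbb E_Q\Psi\ge\frac18\Big(n\sum_j\alpha_j-mt\Big)-2mt.$$

Combining this with (10) and (13), we obtain

$$\sum_j\alpha_j\le\frac Cn\Big(mt\ln\rho+\ln\frac3\beta\Big).$$

Since $t\le402D\kappa(\rho)$, the right side is at most $\epsilon/2$ for $C_0$ large enough. Adding $\mathbb P(Y^c)\le\epsilon/2$ proves (3), and with it Theorem 1. □

### D. Tractability

The sets $E$, $Y$ and $G$ appear only in the analysis. When the $g_j$ are affine in $\delta$, the constraints of $\mathcal P_2$ are equivalent to

$$\underline\tau_j\le g_j(x,\delta^{(k)})\le\overline\tau_j,\qquad(\rho+1)\overline\tau_j\le(\rho-1)\underline\tau_j,$$

for all $j$ and $k$. This uses $2m$ additional variables and $m(2N+1)$ constraints. If the $g_j$ are also affine in $x$, linear and mixed-integer linear programs remain in their class.

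For affine dependence on $\delta$, the choice $\rho=1$ gives the scenario program. At $\rho=\sqrt{2D}$, the uncertainty set contains mass $1-\epsilon$ with high confidence, as the box of [1] does. Between these values, the guarantee does not require the set to contain most of the mass.

## IV. Method 2: Convex Programs

### A. Formulation

For convex programs, the factor $\ln\rho$ can be avoided by certifying a single decision.

*Assumption 2:* The set $\mathcal X$ is compact and convex, and $J$ is continuous and convex. Each $g_j$ is continuous, affine in $\delta$, and convex in $x$ for every $\delta\in\mathbb R^d$.

For $\rho>1$, put

$$\gamma=\frac{\rho-1}{\sqrt{2D}},\qquad s=\Big\lfloor\frac2{\gamma^2}\Big\rfloor+1.$$

Use $N_1$ samples to construct $v_1,\dots,v_{2D}$ and $E$ as in Lemma 3. Let $b_j(x)\in\mathbb R^{2D}$ be the vector $(g_j(x,v_i))_i$ with its average subtracted from each entry. Draw $N_2$ further samples, replacing those outside $E$ by $v_1$.

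A *selection* assigns to each $j$ an $s$-tuple of these $N_2$ points, with repetitions allowed. Denote the mean of this tuple by $c_j$, and consider

$$\min_{x\in\mathcal X}\ J(x)\quad\text{subject to:}\quad\varphi_j(x):=g_j(x,c_j)+\gamma\|b_j(x)\|_2\le0,\quad j=1,\dots,m.\tag{$\mathcal P_3$}$$

The function $\varphi_j$ is the maximum of $g_j(x,\cdot)$ over

$$\Big\{c_j+\sum_i\xi_iv_i:\ \sum_i\xi_i=0,\ \|\xi\|_2\le\gamma\Big\}\subseteq U_\rho(\omega),$$

where $\omega$ consists of all $N_1+N_2$ samples. Thus $\mathcal P_3$ is a convex relaxation of $\mathcal P_2$.

Let $x^*$ be its minimizer of least Euclidean norm. Rank the selections lexicographically by

$$\Big(J(x^*),\ \|x^*\|_2,\ \sum_j\varphi_j(x^*)\Big).\tag{14}$$

Infeasible selections rank highest, and remaining ties are broken by the coordinates of the selected points. Method 2 returns the solution for the highest selection, or reports infeasibility.

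*Theorem 2:* Under Assumption 2, let

$$N_1\ge\frac{20D+4\ln(2/\beta)}\epsilon,\qquad N_2\ge\frac{10ms+4\ln(2/\beta)}\epsilon.$$

Whenever $\mathcal P_2$ is feasible, Method 2 returns a decision whose cost is at most the optimal cost of $\mathcal P_2$. The probability that it returns a decision with $V(x^*)>\epsilon$ is at most $\beta$.

For $2\le\rho\le\sqrt{2D}$ we have $s\le18D/\rho^2$. Using Theorem 1 for larger $\rho$, it follows that $C(d+md\rho^{-2}+\ln(1/\beta))/\epsilon$ samples suffice for (1) for all $\rho\ge2$.

*Proof:* The cost statement holds because $\mathcal P_3$ is a relaxation. We show that the returned $x^*$ satisfies the constraints at all $N_2$ points. Lemma 3, and then Lemma 1 for $ms$-tuples from the modified distribution, give the result. Both are applied at levels $(\epsilon/2,\beta/2)$, and infeasible selections are assigned the set $\mathbb R^d$.

Suppose that $g_j(x^*,\delta)>0$ at one of these points, and write $b=b_j(x^*)$. Then

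$$\langle b,\lambda(\delta)-\lambda(c_j)\rangle=g_j(x^*,\delta)-g_j(x^*,c_j)>\gamma\|b\|_2.$$

In particular $b\ne0$. Put $u=b/\|b\|_2$.

Replacing an entry $\delta'$ of the $j$th tuple by $\delta$ changes $\lambda(c_j)$ by $h=(\lambda(\delta)-\lambda(\delta'))/s$. The average of $\|\gamma u-h\|_2^2$ over the $s$ entries is less than

$$\gamma^2-2\gamma^2/s+4/s^2<\gamma^2.$$

Choose a replacement with $\|\gamma u-h\|_2<\gamma$. Then $\langle b,h\rangle>0$, and the new constraint function is $\tilde\varphi_j(x)=\varphi_j(x)+\langle b_j(x),h\rangle$.

By maximality, the new program is feasible, and its solution $x'$ is no higher than $x^*$ in the order given by the first two entries of (14). Also $x'\ne x^*$, since otherwise the third entry would increase. For $0<\tau<1$, the point $x_\tau=(1-\tau)x^*+\tau x'$ is therefore strictly lower than $x^*$ in that order. It satisfies all original constraints other than $j$. We reach a contradiction by showing that it also satisfies constraint $j$ for small $\tau$.

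This is clear if $\varphi_j(x^*)<0$. It is also clear if $b':=b_j(x')=0$, since then $\varphi_j(x')=\tilde\varphi_j(x')\le0$. In the remaining case, convexity in $x$ gives

$$\varphi_j(x_\tau)\le(1-\tau)g_j(x^*,c_j)+\tau g_j(x',c_j)+\gamma\|(1-\tau)b+\tau b'\|_2.$$

The right side vanishes at $\tau=0$. Its derivative there is

$$g_j(x',c_j)+\gamma\langle u,b'\rangle=\tilde\varphi_j(x')+\langle b',\gamma u-h\rangle-\gamma\|b'\|_2<0.$$

Hence $\varphi_j(x_\tau)<0$ for small $\tau>0$. □

### B. Tractability

Each problem $\mathcal P_3$ has only $m$ uncertain constraints, which are second order cone constraints when the $g_j$ are affine in $x$. The replacement step resembles the perceptron argument [17]. The guarantee, however, concerns the highest selection, and we do not give an efficient way to find it. Method 2 serves to determine the sample complexity of convex programs. Method 1 is the one intended for computation.

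## V. Lower Bounds and Discussion

### A. Lower Bounds on the Sample Complexity

Define $N^*_{\rm cvx}(\rho)$ in the same way as $N^*(\rho)$, for problems satisfying Assumption 2 with a given $n_x$.

*Theorem 3:* Let $\beta\le1/12$ and $\epsilon\le1/26$.

1) Fix an integer $A\ge1$. Suppose that $\rho\ge2$, $m\le\rho^A$ and $d\ge36(A+2)^2\rho^2$. Then

$$N^*_{\rm cvx}(\rho)\asymp\frac1\epsilon\Big(\min\Big\{n_x,\ d+\frac{md}{\rho^2}\Big\}+\ln\frac1\beta\Big).$$

If also $\epsilon\le\rho^{-1/A}/26$, then

$$N^*(\rho)\asymp\frac1\epsilon\Big(d+\frac{md\ln\rho}{\rho^2}+\ln\frac1\beta\Big).$$

Here $\asymp$ means equality up to factors depending only on $A$.

2) Let $\rho>1$, $\epsilon\le\min\{1/m,\,1-\rho^{-2}\}/26$, and $d\ge6+6\ln(2m)/\kappa(\rho)$. Then

$$N^*(\rho)\ge\frac c\epsilon\Big(d+md\,\kappa(\rho)+\ln\frac1\beta\Big).$$

Under the conditions of part 2, the bound (2) is therefore optimal up to a factor $C\ln(e\rho)$. In particular, it is optimal up to an absolute constant for $1<\rho\le2$.

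*Proof:* The upper bounds follow from Theorems 1 and 2 and from the scenario approach. For convex programs, with ties broken by least norm, the latter achieves (1) with $C(n_x+\ln(1/\beta))/\epsilon$ samples already for $\rho=1$ [3], [18].

For the lower bounds, we combine a coupon collector argument, as used for proper learning in [14], with nearly orthogonal vectors. Let $L(l,\rho)$ be the least dimension containing $l$ unit vectors whose pairwise inner products have absolute value less than $1/\rho$. For every integer $k\ge2$ with $13k\epsilon\le1$, we claim that

$$N^*(\rho)\ge\frac{m\lfloor d/L(mk,\rho)\rfloor\ln k}{26\epsilon},\qquad N^*_{\rm cvx}(\rho)\ge\frac{\min\{n_x,\ m\lfloor d/L(2m,3\rho)\rfloor\}\ln2}{26\epsilon}.\tag{15}$$

*The construction.* Take $\lfloor d/L(mk,\rho)\rfloor$ orthogonal subspaces, assuming that this number is positive. Place in each of them $mk$ unit vectors, called atoms, whose pairwise inner products have absolute value at most some $\mu<1/\rho$. Divide the atoms of each subspace into $m$ groups of size $k$, labeled $1,\dots,m$. Let $n$ be the total number of groups.

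A decision picks one atom from each group. Let $a_j(x)$ be the sum of the picked atoms with label $j$, and set

$$J=0,\qquad g_j(x,\delta)=\langle a_j(x),\delta\rangle-\rho\mu.$$

Independently in each group, declare one uniformly chosen atom absent. Give every other atom mass $p=13\epsilon/n\le1/2$, and put the remaining mass at the origin. Let $\Delta$ be the support.

If $x$ picks the absent atoms, then $|\langle a_j(x),\delta\rangle|\le\mu$ on $\Delta$. The robust problem on $U_\rho(\Delta)$ is thus feasible. On the other hand, every picked atom violates its constraint. A decision that is wrong in a fraction $F$ of the groups therefore has $V(x)\ge13\epsilon F$.

Suppose that $N\le(\ln k)/(2p)$. Let $Z$ count the atoms of a given group that are present but have not been sampled. Then $\mathbb EZ\ge(k-1)e^{-2pN}\ge1/2$. The indicators in this count are negatively correlated, so

$$\Pr(Z\ge1)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\mathbb EZ}{1+\mathbb EZ}\ge\frac13.$$

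Given the samples, the absent atom is uniform among the $Z+1$ unseen atoms. Hence every method has $\mathbb EF\ge1/6$, which implies $\Pr(F>1/13)\ge7/72>\beta$. For some choice of absent atoms, (1) fails. This proves the first inequality in (15).

For the second, take $k=2$ and $\mu<1/(3\rho)$, and retain at most $n_x$ groups. Let one variable in $[0,1]$ choose a convex combination of the two atoms of each group, and replace the threshold $\rho\mu$ by $1/3$. This is a linear program, and picking the absent atoms is again robustly feasible. An atom of weight at least $1/2$ violates its constraint, since $(1-\mu)/2>1/3$. The same argument applies.

*The terms $d$ and $\ln(1/\beta)$.* Both sample complexities are nondecreasing in $m$, and $L(2,\cdot)=2$. Thus (15) gives $N^*_{\rm cvx}\ge c\min\{n_x,\lfloor d/2\rfloor\}/\epsilon$.

Next minimize $x\in[0,1]$ subject to $\delta_1\le x$. If $\mathbb P$ is concentrated at zero, a method must return $x=0$ with probability at least $1-\beta$. Moving mass $2\epsilon$ to $\delta_1=1/\rho$ shows that $(1-\beta)(1-2\epsilon)^N\le\beta$. Therefore

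$$N^*_{\rm cvx}\ge\frac c\epsilon\Big(\min\{n_x,d\}+\ln\frac1\beta\Big),\qquad N^*\ge\frac c\epsilon\Big(d+\ln\frac1\beta\Big).\tag{16}$$

*Part 1.* We use the construction of [19]. Let $B=A+2$, and choose a prime $p_0$ with $B\rho<p_0\le2B\rho$. Consider the graphs of the polynomials of degree less than $B$ over $\mathbb F_{p_0}$. Their normalized indicators are $p_0^B$ unit vectors in dimension $p_0^2$, with inner products between $0$ and $(B-1)/p_0$. Hence

$$L(l,\rho)\le4B^2\rho^2\quad\text{for }l\le\rho^B.$$

For convex programs, apply this with $3\rho$ in place of $\rho$ and $l=2m$. For general programs, take $k=\lceil\rho^{1/A}\rceil$, so that $mk\le\rho^B$ and $13k\epsilon\le1$. The claims follow from (15) and (16).

*Part 2.* For $u$ uniform on the unit sphere of $\mathbb R^r$, $r\ge2$, the variable $1-u_1^2$ has the $\mathrm{Beta}((r-1)/2,1/2)$ distribution. Its distribution function at $z$ is at most $z^{(r-1)/2}$. Thus $\Pr(|u_1|\ge1/\rho)\le e^{-(r-1)\kappa(\rho)/2}$, and greedy packing gives

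$$L(l,\rho)\le2+2\ln(l)/\kappa(\rho).$$

Take $k=\lceil\max\{m,e^{\kappa(\rho)}\}\rceil\ge2$. Then $13k\epsilon\le1$ and $L(mk,\rho)\le6\ln(k)/\kappa(\rho)\le d$. Apply (15) and (16) once more. □

### B. Discarding Samples

The benchmark $J_\rho$ is uninformative when rare realizations are very large. As in [18], [20], discarding samples allows a comparison with designs that ignore a small part of the mass. Let $\mathcal X_r$ be the set of decisions feasible for $\mathcal P_2$ after deleting some set of at most $r$ samples.

*Proposition 1:* Under Assumption 1, let $\rho>1$, let $N$ be at least twelve times the right side of (2), and put $r=\lfloor\epsilon N/(12C_0)\rfloor$.

1) With probability at least $1-\beta$, every $x\in\mathcal X_r$ satisfies $V(x)\le\epsilon$.

2) Suppose that a fixed $x\in\mathcal X$ satisfies the constraints on $U_\rho(S)$, where $\mathbb P(S)\ge1-\epsilon/(96C_0)$. Then $x\in\mathcal X_r$ with probability at least $1-\beta$.

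*Proof:* 1) We subsample as in [21]. Suppose that $W_{m,\rho}>\epsilon$ after deleting some set of at most $r$ samples. Since $r\le N/4$, a uniformly chosen subsample of size $\lfloor N/2\rfloor$ avoids this set with probability at least $4^{-r}$. It then also has $W_{m,\rho}>\epsilon$. The subsample satisfies (2) with $4^{-r}\beta$ in place of $\beta$, so (3) gives the claim.

2) More than $r$ samples fall outside $S$ with probability at most

$$\Big(\frac{eN\epsilon}{96C_0(r+1)}\Big)^{r+1}\le(e/8)^{r+1}\le\beta.\qquad\square$$

### C. Comparison With the Box Method

The box method of [1] does not achieve (1) for any finite $\rho$ when $d\ge2$. For example, let $\delta$ be uniform on the diagonal of the unit square, and minimize $x\in[0,1]$ subject to $\delta_1-\delta_2\le x$. Then $J_\rho=0$ for all $\rho$, whereas a box containing two distinct samples forces $x>0$. The next result gives the best possible inflation at the same order of sample size.

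*Corollary 1:* Fix $K$ larger than a suitable absolute constant, and let $e^{-d}\le\beta\le1/12$. Up to factors depending only on $K$, the infimum of the values $\rho\ge1$ for which (1) is achievable with at most $Kd/\epsilon$ samples is

- $\sqrt{\min\{m\ln(em),\,d\}}$ under Assumption 1, if $\epsilon\le1/(26m)$;
- $\sqrt{\min\{m,d\}}$ under Assumption 2, if $\epsilon\le1/26$ and $n_x\ge md$.

*Proof:* Sufficiency follows from Theorems 1 and 2. For necessity in the first case, let $m_0\le m$ be the largest integer with $m_0\ln(em_0)\le d$, and put $\rho=c_K\sqrt{m_0\ln(em_0)}$. In the second case, put $m_0=\min\{m,d\}$ and $\rho=c_K\sqrt{m_0}$.

For small $c_K$, and $m_0$ above a threshold depending only on $c_K$, part 1 of Theorem 3 applies with $m_0$ constraints and $A=4$. It requires at least $cd/(c_K^2\epsilon)$ samples, which exceeds $Kd/\epsilon$. The sample complexities are nonincreasing in $\rho$, so all smaller inflation factors are excluded too. For $m_0$ below the threshold, the bound $\rho\ge1$ suffices. □

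## VI. Conclusion

For constraints affine in the uncertainty, inflating the hull of the samples connects the scenario program to a robust program over a set containing most of the probability mass. We bounded the sample size for every inflation factor $\rho>1$. The bound holds for arbitrary distributions, for arbitrary dependence on the decision, and also for concave dependence on the uncertainty. In the ranges of Theorem 3, part 1, it is optimal up to constants among all methods, and convexity saves exactly the factor $\ln\rho$ in the term involving $m$ when $n_x$ is large.

Three limitations remain. The constant $C_0$ produced by the proof is large and has not been optimized. A gap of order $\ln\rho$ remains in Theorem 3, part 2, when $\rho$ is large and $m$ is superpolynomial in $\rho$. Finally, we have no efficient implementation of Method 2.
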